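\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tv}{d_{\mathrm{TV}}}
\newcommand{\semi}{\mathrm{sc}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\begin{document}
\title{A universal logarithmic barrier for estimating the singular values of a matrix in i.i.d.\ noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Let $X=C+E$, where $C$ is an unknown $M\times M$ matrix of spectral norm at most $L$ and $E$ has i.i.d.\ entries with a known law $\nu$. In classical deconvolution the optimal rate is polynomial for some noise laws and logarithmic for others. We show that for the singular values of $C$ the logarithmic barrier is universal. If $\nu$ is not a point mass and $L\ge K_\nu\sqrt M\log M$, then the minimax error per singular value is at least of order $\sqrt M/\log M$. For the sum of the $r\le M/\log^2M$ largest squared singular values it is at least of order $rL\sqrt M\log(eM/r)/\log M$. If $\nu$ has an absolutely continuous part, these bounds hold for all $L\ge K_\nu\sqrt M$ and $r\le M/2$. They are attained when $\nu$ is centered with finite fourth moment and $L\le M^{3/5}$. The proof rests on a comparison inequality which exchanges the given noise for Gaussian noise on a delocalized subspace of proportional dimension.
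\end{abstract}

\section{Introduction}

Suppose that we observe
\[
X=C+E,
\]
where $C\in\R^{M\times M}$ is deterministic with singular values $\lambda_1\ge\dots\ge\lambda_M$, and the entries of $E$ are independent with common law $\nu$. Let $\pi_r$ and $\hat\pi_r$ project onto $r$ leading left singular vectors of $C$ and $X$, respectively. The quality of the best rank-$r$ approximation of $C$ is measured by $\|\pi_rC\|_{S_2}^2=\sum_{i\le r}\lambda_i^2$, so choosing a rank calls for an estimate of this quantity. If $\nu$ is centered with variance $\sigma^2$, the obvious candidate is
\[
T_r:=\|\hat\pi_rX\|_{S_2}^2-\sigma^2rM .
\]
Its bias was studied by \citet{Rohde} for Gaussian noise, and \citet{Jurczak} proved that her upper bound is universal. We recall the part of his result which needs no spectral gap. Here and below, $\lesssim$ denotes an inequality up to a constant depending only on $\nu$, and $\sim$ means that such inequalities hold in both directions.

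\begin{theorem}[\citealp{Jurczak}]
If $\nu$ is centered with finite fourth moment, then
\[
0\le\E T_r-\|\pi_rC\|_{S_2}^2\lesssim r(M-r)\big(1+\lambda_1/\sqrt M\big).
\]
\end{theorem}

Thus one particular estimator obeys the same bound for all these laws. This does not tell us whether the \emph{estimation problem} is universal, and there is good reason to doubt it. Consider the commutative analogue, in which the distribution of the coordinates of a vector is estimated from a noisy copy. There the optimal rate is logarithmic under Gaussian noise but polynomial under Laplace noise \citep{Fan,DFM,RW}. In our model, too, a statistician who knows $\nu$ may use the individual entries of $X$, and can try to exploit a kink of the noise density or the lattice structure of Rademacher noise.

We show that this does not improve the minimax rate. Define
\begin{align*}
\mathcal R(M,L)&:=\inf_{\hat\lambda}\ \sup_{\|C\|_{S_\infty}\le L}\E\,\frac1M\sum_{i=1}^M|\hat\lambda_i-\lambda_i|,\\
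\mathcal R_r(M,L)&:=\inf_{\hat T}\ \sup_{\|C\|_{S_\infty}\le L}\E\,\big|\hat T-\|\pi_rC\|_{S_2}^2\big|,
\qquad \rho_r:=\frac{\log(eM/r)}{\log M}.
\end{align*}
The law $\nu$ is fixed, and the infima run over all estimators, which may depend on $\nu$ and $L$. Our main result is as follows.

\begin{theorem}[Universal lower bounds]\label{thm:lower}
Let $\nu$ be any probability measure on $\R$ other than a point mass. There are $K$ and $M_0$, depending only on $\nu$, such that for $M\ge M_0$ the bounds
\begin{align}
\mathcal R(M,L)&\gtrsim\frac{\sqrt M}{\log M},\label{eq:main1}\\
\mathcal R_r(M,L)&\gtrsim rL\sqrt M\,\rho_r\label{eq:main2}
\end{align}
hold in the following ranges.
\begin{itemize}
\item[(i)] If $\nu$ has a nonzero absolutely continuous part, both hold for $L\ge K\sqrt M$ and $1\le r\le M/2$.
\item[(ii)] In general, \eqref{eq:main1} holds for $L\ge K\sqrt M\log M$, and \eqref{eq:main2} holds for $1\le r\le M/\log^2M$ and $L\ge K\sqrt M/\rho_r$.
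\end{itemize}
\end{theorem}

\begin{theorem}[Matching upper bounds]\label{thm:upper}
Let $\nu$ be centered with variance $\sigma^2>0$ and finite fourth moment. For $M\ge2$, $\sqrt M\le L\le M^{3/5}$ and $1\le r\le M$,
\[
\mathcal R(M,L)\lesssim\frac{\sqrt M}{\log M},\qquad \mathcal R_r(M,L)\lesssim rL\sqrt M\,\rho_r .
\]
The estimators use $\nu$ only through $\sigma$.
\end{theorem}

In the common range of the two theorems, Gaussian, Laplace, uniform and Rademacher noise therefore have the same minimax rates. For singular laws we do not know whether the additional restrictions on $r$ and $L$ in (ii) are necessary.

The main step is a comparison with the Gaussian model. In case (i) it holds for arbitrary priors. We write $G$ for a matrix or vector of independent standard Gaussian entries, independent of everything else.

\begin{theorem}[Comparison with Gaussian noise]\label{thm:comp}
Let $\nu$ have a nonzero absolutely continuous part. There are $s,K_1>0$ with the following property. For every large $M$ there are $m\sim M$, an isometry $P:\R^m\to\R^M$ and an orthogonal projection $Q$ with $QP=0$, such that for any two random $m\times m$ matrices $Y_+,Y_-$ independent of $E$, the observations
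\[
X_\pm=PY_\pm P^T+K_1QGQ+E
\]
satisfy
\[
\tv(X_+,X_-)^2\le\tv(Y_++sG,\,Y_-+sG)+M^{-1}.
\]
The ranges of $P$ and $Q$ lie in the span of the first $\lfloor M/2\rfloor$ basis vectors.
\end{theorem}

The Gaussian block $K_1QGQ$ is made part of the signal. It is a direct summand, so it leaves the singular values of $Y_\pm$ unchanged. Nevertheless it makes $E$ hide $Y_\pm$ as Gaussian noise would, although $\nu$ need not have a Gaussian convolution factor. For singular laws the comparison needs some Gaussian noise on the signal itself. Adding that noise would blur the spectrum. Instead we construct priors which nearly contain a Gaussian summand on every small group of entries, and we treat one group at a time.

Lower bounds by moment matching and upper bounds by unbiased estimation of smooth approximations go back to \citet{LNS} and \citet{CL}; for spectra see \citet{KV}. Upper bounds for deconvolution under unitarily invariant noise are given by \citet{Tarrago} and \citet{Maida}. The closest lower bounds known to us concern other models, namely linear sketches \citep{Yang} and copies of a quantum state \citep{FOW,Wang}, with a matching quantum upper bound by \citet{BST}. Our treatment of Gaussian noise follows the same pattern of randomly rotated spectra with matching moments, using a theorem of \citet{FG}. Theorem \ref{thm:upper} also uses established methods. The new point is the passage to each individual noise law. In spiked models with vanishing signal entries, smooth noise is known to act through its Fisher information \citep{PWBM}. The local expansion behind that fact is not available here, since our signals have random entries of the same order as the noise.

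Section 2 collects notation and tools. Section 3 contains the comparison inequalities and Section 4 the priors. Theorems \ref{thm:lower} and \ref{thm:upper} are proved in Sections 5 and 6. In the last section we determine when the empirical projection is rate-optimal.

\section{Preliminaries}

We write $\|\cdot\|_{S_p}$ for the Schatten norms and $|\cdot|$ for the Euclidean norm of a vector or an array. The restriction of $x$ to a set $\Omega$ of coordinates is $x_\Omega$. A quantity is $O(n^{-\infty})$ if it is $O(n^{-p})$ for every $p$. A symmetric $m\times m$ matrix $S$ has eigenvalues $\xi_1(S)\ge\dots\ge\xi_m(S)$ and empirical spectral measure $\mu_S$. The decreasing quantile function of a probability measure $\mu$ is $q_\mu$.

Let $\theta$ be uniform on $\{-1,1\}$. For an observation $X$ put
\[
J(X):=\E\big[\E(\theta\mid X)^2\big]=\sup_{|f|\le1}\E\big[2\theta f(X)-f(X)^2\big].
\]
If $X_\pm$ has the law of $X$ given $\theta=\pm1$, then $\tv(X_+,X_-)=\E|\E(\theta\mid X)|$, so
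\begin{equation}\label{eq:JTV}
J(X)\le\tv(X_+,X_-)\le\sqrt{J(X)}.
\end{equation}
Adding independent noise cannot increase $J$, and revealing further variables cannot decrease it. The variational formula shows that a change of the law of $(\theta,X)$ by $\eta$ in total variation changes $J$ by at most $4\eta$. Since $f$ may be taken continuous, $J$ is lower semicontinuous under weak convergence.

Let $\Sigma_t$ be a smooth family of positive definite matrices and $X_t=(V+\Sigma_t^{1/2}G,Z)$. Let $g$ be the gradient of $\E(\theta\mid X_t)$ with respect to the first component of $X_t$. We have the de Bruijn identity
\begin{equation}\label{eq:bruijn}
\frac{d}{dt}J(X_t)=-\E\,g^T\dot\Sigma_t\,g .
\end{equation}
Indeed, given $Z$, let $p$ be the density of the first component and $h=p\,\E(\theta\mid X_t)$. Both solve $\partial_t=\frac12\tr(\dot\Sigma_t\nabla^2)$. Differentiating $\int h^2/p$ and integrating by parts gives \eqref{eq:bruijn}.

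Finally, we need subspaces of Kashin type \citep[see][]{LV}. There is an absolute constant $\delta_0>0$, with $1/\delta_0$ an integer, such that for large $n$ and every $d\le\delta_0n$ some $d$-dimensional subspace $F\subset\R^n$ satisfies
\begin{equation}\label{eq:flat}
|x_\Omega|\le\tfrac14|x|\qquad\text{for all }x\in F\text{ and }\#\Omega\le\delta_0n .
\end{equation}
We call such a subspace \emph{flat}. One can take the range of an $n\times d$ Gaussian matrix. Its least singular value exceeds $\sqrt n/2$ with high probability. For small $\delta_0$, a given set of $\lfloor\delta_0n\rfloor$ rows has norm at most $\sqrt n/8$ except with probability $e^{-n/512}$, and there are at most $(e/\delta_0)^{\delta_0n}$ such sets.

\section{Exchanging the given noise for Gaussian noise}

The inequalities of this section compare two channels uniformly over all inputs, as in the ``less noisy'' order of information theory \citep[see][]{MP}. We remove the given noise coordinate by coordinate while adding Gaussian noise, and show that the information gained outweighs the information lost.

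Let $N$ be a real random variable and $U$ a random vector. We call $\ell=\ell(N,U)$ a \emph{score} of $(N,U)$ if all moments of $\ell$ are finite and
\[
\E\,\partial_1f(N,U)=\E\,\ell f(N,U)
\]
for all smooth compactly supported $f$. Let $I$ be a finite set which is covered by at most $2n$ subsets of size at most $n$, called \emph{lines}. A subset of $I$ is \emph{$\delta$-sparse} if it has at most $\delta n$ elements in each line.

\begin{proposition}\label{prop:exchange}
Let $A_0\subset I$, let $\Pi_D$ be the orthogonal projection onto a subspace $D\subset\R^I$, and let $\delta\in(0,1)$, $B\ge1$. Assume that
\begin{equation}\label{eq:spread}
|g|^2\le B\big(|g_{A_0\setminus\Omega}|^2+|\Pi_Dg|^2\big)\qquad\text{for all }g\in\R^I\text{ and all $\delta$-sparse }\Omega .
\end{equation}
Let $(N_e,U_e)$, $e\in A_0$, be i.i.d.\ with scores $\ell_e$ and $\E\ell_e^2\le\mathcal I$, and let $N_e=0$ for $e\notin A_0$. Put $\Lambda=4\mathcal I/\delta$ and $s^2=\delta/(4B\Lambda)$. Then for every $(\theta,V,Z)$ independent of $(N,U)$, with $V\in\R^I$,
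\[
J\big(V+N+\Lambda^{-1/2}\Pi_DG,\ U,\ Z\big)\le J(V+sG,\ Z)+O(n^{-\infty}).
\]
The error term depends only on $\delta$, $\mathcal I$ and the law of $\ell_e$.
\end{proposition}

\begin{proof}
Fix $\eta>0$. For $A\subset A_0$ and $0\le t\le1$ let
\[
\Sigma_t=\eta\,\Id+\frac{1-t}{\Lambda}\Pi_D+\frac{t}{B\Lambda}\Id,\qquad X_{A,t}=\big(V+N_A+\Sigma_t^{1/2}G,\ U,\ Z\big),
\]
and $J(A,t)=J(X_{A,t})$. Write $X=X_{A,t}$, let $g$ be the gradient in \eqref{eq:bruijn}, and put $w_e=\E(\ell_e^2\mid X)$.

Let $e\in A$. Integration by parts in $N_e$ shows that the functions $p,h$ of Section 2 satisfy $\partial_ep=-p\,\E(\ell_e\mid X)$ and $\partial_eh=-p\,\E(\theta\ell_e\mid X)$. Hence
\[
g_e=-\operatorname{Cov}(\theta,\ell_e\mid X),\qquad\text{and in particular}\quad g_e^2\le w_e .
\]
Observing $(X,N_e)$ is equivalent to observing $(X_{A\setminus e,t},N_e)$. Given $U_e$, the variable $N_e$ is independent of $(\theta,X_{A\setminus e,t})$. So $J(X,N_e)=J(A\setminus e,t)$. Put $d_e=\E(\theta\mid X,N_e)-\E(\theta\mid X)$. As $\ell_e$ is a function of $(X,N_e)$, we have $\E(d_e\ell_e\mid X)=-g_e$. The Cauchy--Schwarz inequality gives, with $0/0=0$,
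\[
J(A\setminus e,t)-J(A,t)=\E d_e^2\ge\E\,\frac{g_e^2}{w_e}.
\]
Together with \eqref{eq:bruijn} this yields
\begin{equation}\label{eq:drift}
\partial_tJ(A,t)+\sum_{e\in A}\big(J(A\setminus e,t)-J(A,t)\big)\ge\E\Big[\sum_{e\in A}\frac{g_e^2}{w_e}+\frac{|\Pi_Dg|^2}{\Lambda}-\frac{|g|^2}{B\Lambda}\Big].
\end{equation}

Suppose that $A_0\setminus A$ is $\delta/2$-sparse. Let $\mathcal G$ be the event that in every line the $w_e$ with $e\in A$ sum to at most $2\mathcal In$. The corresponding sum of the $\ell_e^2$ has mean at most $\mathcal In$, and its deviation from the mean is $O(\sqrt n)$ in every $L^p$, $p<\infty$. Conditional expectation contracts $L^p$, so $\mathcal G^c$ has probability $O(n^{-\infty})$.

On $\mathcal G$ the set $\Omega=(A_0\setminus A)\cup\{e\in A:w_e>\Lambda\}$ is $\delta$-sparse, and the bracket in \eqref{eq:drift} is nonnegative by \eqref{eq:spread}. On $\mathcal G^c$ we use \eqref{eq:spread} with $\Omega=A_0\setminus A$. It shows that the bracket is at least $-|g_A|^2/\Lambda\ge-\sum_{e\in A}w_e/\Lambda$. The last sum is $O(n^2)$ in $L^2$. Hence the right-hand side of \eqref{eq:drift} is at least $-O(n^{-\infty})$, uniformly in $\eta$.

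Now delete the elements of $A_0$ at independent exponential times of rate one, and let $A_t$ be the set remaining at time $t$. Let $T$ be the minimum of $\delta/4$ and the first time at which $A_0\setminus A_t$ fails to be $\delta/2$-sparse. By Chernoff's bound, $T=\delta/4$ except with probability $O(n^{-\infty})$. Dynkin's formula and \eqref{eq:drift} give
\[
J(A_0,0)\le\E J(A_T,T)+O(n^{-\infty}).
\]
Since $\Sigma_{\delta/4}\ge s^2\Id$, we have $J(A,\delta/4)\le J(V+sG,Z)$ for every $A$. We conclude by using $J\le1$ on the exceptional event and letting $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Let $f\ne0$ be a bounded nonnegative function with $f(x)dx\le\nu$. To a $2\times2$ square of noise entries add $\frac\gamma2\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$, with $\gamma$ standard Gaussian. The resulting law on $\R^4$ dominates the measure with density
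\[
x\mapsto\E\, f(x_1-\tfrac\gamma2)f(x_2+\tfrac\gamma2)f(x_3+\tfrac\gamma2)f(x_4-\tfrac\gamma2).
\]
This function is nonzero, and it is continuous because translation is continuous in $L^1$. It therefore dominates $p_0\prod_i\beta_0(x_i-a_i)$ for some $p_0>0$ and $a\in\R^4$, where the density $\beta_0$ is a rescaling of $\exp(-1/(1-x^2))1_{|x|<1}$. Thus with probability $p_0$ the square is \emph{good}: up to a known shift, its entries are independent with density $\beta_0$. They then have the score $-\beta_0'/\beta_0$.

Let $b$ be a large integer and $n=\lfloor M/(4b)\rfloor$. We work in the upper left $2bn\times2bn$ corner, since the other entries will be pure noise. Divide the corner into $n\times n$ \emph{cells}, each made of $b\times b$ squares. Let $F\subset\R^n$ be flat of dimension $m=\lfloor\delta_0n\rfloor$. Let $P$ be an isometry onto $F\otimes(1,\dots,1)\subset\R^{2bn}$, and put $Q=\Id-PP^T$ on $\R^{2bn}$ and $\Pi_Dg=QgQ$. The space $D$ contains the space $D_0$ of matrices whose row and column sums vanish within every cell.

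In particular $QGQ$ contains, as independent summands, the Gaussian perturbations of all squares described above. We reveal which squares are good, and we reveal and subtract the noise in the other squares. Let $A_0$ be the set of entries of good squares. Call a cell \emph{connected} if its entries in $A_0$ form a connected bipartite graph on all its rows and columns. We fix $b$ so large that this has probability at least $1-\delta_0/4$. The lines are the rows and the columns of cells; each has $4b^2n$ entries. Except with probability $O(n^{-\infty})$, every line contains at most $\delta_0n/2$ cells which are not connected. We condition on such a configuration and verify \eqref{eq:spread} with $\delta=\delta_0/(8b^2)$.

Let $\Omega$ be $\delta$-sparse, and let $\Omega'$ be the union of the cells which meet $\Omega$ or are not connected. Each line contains at most $\delta_0n$ of them. In the decomposition
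\[
g=PP^Tg+QgPP^T+\Pi_Dg,
\]
the columns of the first term and the rows of the second lie in the range of $P$. By \eqref{eq:flat},
\[
|g_{\Omega'}|\le\tfrac12|g|+|\Pi_Dg| .
\]
On a single cell, a matrix orthogonal to $D_0$ has the form $(u_i+v_j)$. If the cell is connected and this matrix vanishes on $A_0$, it is zero. By equivalence of norms, and since a cell has finitely many configurations,
\[
|g_{I\setminus\Omega'}|\le c_b\big(|g_{A_0\setminus\Omega}|+|\Pi_{D_0}g|\big).
\]
Adding the two inequalities gives \eqref{eq:spread}, with $B$ depending only on $b$.

We apply Proposition \ref{prop:exchange} with $V=PY_\theta P^T$ and take $K_1^2=1+1/\Lambda$. This gives $J(X_\theta)\le J(Y_\theta+sG)+O(M^{-\infty})$, and \eqref{eq:JTV} completes the proof.
\end{proof}

A singular law has no score. We can create one by investing a small amount of Gaussian noise, and the exchange then returns much more than was invested.

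\begin{proposition}\label{prop:singular}
Let $\nu$ not be a point mass and let $\kappa\in(0,1)$. There are an integer $b$ and $s,K_1>0$ such that for all large $d$ there is an isometry $P_0:\R^d\to\R^{bd}$ with
\[
J\big(P_0(V+\kappa sG')+K_1(\Id-P_0P_0^T)G+E,\ Z\big)\le J(V+sG',\ Z)+O(d^{-\infty}).
\]
Here $E\sim\nu^{\otimes bd}$, $G'$ is a further standard Gaussian vector, and the bound is uniform over all $(\theta,V,Z)$ independent of $(E,G,G')$.
\end{proposition}

\begin{proof}
For $v=b_0^{-1/2}(1,\dots,1)^T\in\R^{b_0}$, $E_0\sim\nu^{\otimes b_0}$ and a standard Gaussian variable $\gamma$, put
\[
N=v^TE_0+\eta\gamma,\qquad U=(\Id-vv^T)(E_0+K_0G).
\]
Gaussian integration by parts shows that $\ell=\eta^{-1}\E(\gamma\mid N,U)$ is a score. We claim that $\eta,b_0,K_0$ can be chosen so that
\begin{equation}\label{eq:fisher}
\E\big[\E(\gamma\mid N,U)^2\big]\le\kappa^2\delta_0^2/64 .
\end{equation}

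First note that $\E[\E(G_1\mid Y+G)^2]$ is weakly continuous in the law of a random vector $Y$. It equals $\int(\partial_1p)^2/p$, where $p(x)=\E\varphi(x-Y)$ and $\varphi$ is the Gaussian density. Along a weakly convergent sequence the integrand converges pointwise. It is dominated by $\E(x_1-Y_1)^2\varphi(x-Y)$, which also converges pointwise and always has integral one.

Choose a bounded interval on which the restriction of $\nu$ is nonzero and not a point mass, and reveal the positions and values of the entries of $E_0$ outside it. Conditionally, $v^TE_0$ is a known constant plus a variable which is asymptotically $N(0,\sigma_0^2)$ as $b_0\to\infty$, with $\sigma_0>0$. Hence
\[
\limsup_{b_0\to\infty}\E\big[\E(\gamma\mid N)^2\big]\le\frac{\eta^2}{\eta^2+\sigma_0^2}.
\]
The same continuity, applied to $(N/\eta,U/K_0)$, shows that the left-hand side of \eqref{eq:fisher} tends to $\E[\E(\gamma\mid N)^2]$ as $K_0\to\infty$. Choosing $\eta$, $b_0$ and $K_0$ in this order proves the claim.

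Let $n=d/\delta_0$, let $P_1$ be an isometry from $\R^d$ onto a flat subspace $F\subset\R^n$, and let $D=F^\perp$. We use the single line $I=A_0=\{1,\dots,n\}$. For $\delta_0$-sparse $\Omega$ we have $|g_\Omega|\le\frac14|g|+|\Pi_Dg|$, so \eqref{eq:spread} holds with $B=4$. Apply Proposition \ref{prop:exchange} to the signal $P_1V$ and $n$ copies of $(N,U)$, with $\mathcal I=\kappa^2\delta_0^2/(64\eta^2)$. Then $s=\eta/\kappa$.

Finally put $P_0=P_1\otimes v$, $b=b_0/\delta_0$ and $K_1^2=\max(K_0^2,\eta^2+1/\Lambda)$. The Gaussian noise on the left-hand side of the assertion has variance $\eta^2$ on $F\otimes v$, and variance $K_1^2$ on $D\otimes v$ and on $\R^n\otimes v^\perp$. So this observation is obtained from the one in Proposition \ref{prop:exchange} by adding independent noise.
\end{proof}

\section{Random matrices with matching spectral moments}

In this section $M$ is large, $m\le M$, $m\sim M$, and
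\[
k:=\lceil\varepsilon\log M\rceil ,
\]
where $\varepsilon>0$ is a small absolute constant. The constants in expressions $e^{O(k)}$ are absolute and independent of $\varepsilon$. We may thus assume that each such expression is smaller than any prescribed positive power of $m$.

Let $\semi_R$ be the semicircle law on $[-R,R]$, and fix a smooth probability density $\beta$ supported in $[-\frac32,-1]$. A probability measure $\mu=a\,\semi_R+f(x)dx$ is \emph{admissible} if
\[
R\in\{2,4\},\quad a\ge e^{-c_0k},\quad\operatorname{supp}f\subset[-\tfrac32,\tfrac32],\quad f\ge\beta/4,\quad\|f\|_{C^{20}}\le e^{c_0k}.
\]
Here $c_0$ is an absolute constant, large enough for the next lemma. Two admissible measures $\mu_\pm$ are \emph{matched} if their first $k$ moments agree. We write $q_\pm$ for their quantile functions. Expansion in the Legendre polynomials of an interval on which $\beta$ is bounded below shows that the Gram matrix of $1,x,\dots,x^k$ in $L^2(\beta)$, and hence in $L^2(\mu)$, has an inverse of norm at most $e^{O(k)}$.

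\begin{lemma}\label{lem:pairs}
The following holds with absolute constants, among them $\alpha_0\in(0,1/e)$.
\begin{itemize}
\item[(i)] There is a matched pair with densities $O(1)$ and $\int_0^1|q_+-q_-|\gtrsim1/k$.
\item[(ii)] Let $0<\alpha\le\alpha_0$, $\rho(\alpha)=\min(1,k^{-1}\log(1/\alpha))$, and $\omega(x)=x+\vartheta x^2$ with $0\le\vartheta\le1/20$. There is a matched pair with densities $O(1+\sqrt\alpha/\rho(\alpha))$ and
\[
\int_0^\alpha\big(\omega(q_+)-\omega(q_-)\big)\gtrsim\alpha\rho(\alpha).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\beta_1$ be the probability density proportional to $(1-x^2)_+^{41/2}$, and let $\mathsf T$ be the Chebyshev polynomial of degree $k+43$. By orthogonality, the measures $\mu_\pm=\frac14\semi_2+\frac14\beta+\frac12\beta_1(1\pm\mathsf T)$ are matched. The function $(1-x^2)_+\mathsf T(x)/(k+43)$ is $2$-Lipschitz, and its integrals under $\mu_+$ and $\mu_-$ differ by $\gtrsim1/k$.

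(ii) Let $p$ be the polynomial of degree at most $k$ for which $p\beta$ and $\semi_4-\semi_2$ have the same moments of orders $0,\dots,k$. Then $\|p\|_{C^{20}[-2,2]}\le e^{c_1k}$ for an absolute $c_1>0$. With $a=\frac14e^{-c_1k}$, the measures
\[
\mu_+=a\,\semi_4+(1-a)\beta,\qquad\mu_-=a\,\semi_2+(1-a+ap)\beta
\]
are matched. On $(0,a/20)$ we have $q_+\ge3$ and $q_-\le2$. This settles the case $\alpha\le a/20$.

Now let $\alpha>a/20$. Let $\eta\in(0,2]$ be the least number for which some polynomial $p$ of degree at most $k$ satisfies
\[
|p-\omega|\le\eta\ \text{ on }[0,1],\qquad|p|\le\eta\sqrt\alpha\ \text{ on }[-1,0].
\]
We claim that $\eta\gtrsim\rho(\alpha)$. We may assume $h:=4\eta\le1/8$. The polynomial $u(x)=(p(x+h)-p(x))/h$ satisfies $u(0)\ge\frac12$, $|u|\le\sqrt\alpha$ on $[-2h,-h]$, and $|u|\le2$ on $[-\frac12,\frac12]$. By the Bernstein--Walsh inequality, $|u(z)|\le2e^{O(kh)}$ for complex $|z|\le2h$. Apply the two-constants theorem in this disc, slit along $[-2h,-h]$. The harmonic measure of the slit at $0$ is an absolute constant $c>0$, so $\frac12\le2\alpha^{c/2}e^{O(kh)}$. For small $\alpha_0$ the claim follows.

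By the Hahn--Banach theorem in $C[-1,0]\oplus C[0,1]$, there is a signed measure $\zeta=\zeta^+-\zeta^-$ on $[-1,1]$ which annihilates all polynomials of degree at most $k$ and satisfies
\[
|\zeta|([-1,1])\le\alpha^{-1/2},\qquad|\zeta|((0,1])\le1,\qquad\int\omega(x_+)\,d\zeta=\eta .
\]
Put $\mu_\pm^0=\frac\alpha2\semi_2+(\frac\alpha2\zeta^\pm+\alpha\delta_{\{0\}})+c'\beta$, where $\delta_{\{0\}}$ is the unit mass at zero and $c'\ge\frac14$ makes the total mass one. Since $\mu_\pm^0((0,\infty))\le\alpha\le\mu^0_\pm([0,\infty))$, we have
\[
\int_0^\alpha\omega(q_{\mu_\pm^0})=\int\omega(x_+)\,d\mu_\pm^0 .
\]
These two numbers differ by $\alpha\eta/2$. Define $\mu_\pm$ by convolving the term in parentheses with a fixed smooth density rescaled to $[-\eta/12,\eta/12]$. The moments remain equal. Each quantile moves by at most $\eta/12$ and $|\omega'|\le\frac32$ on $[-5,5]$, so a difference of $\alpha\eta/4$ remains. The densities are $O(1+\sqrt\alpha/\eta)$, and admissibility follows from $\eta\gtrsim1/k$ and $\alpha>a/20$.
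\end{proof}

We now attach a random matrix to an admissible $\mu$. There is an increasing diffeomorphism $\psi$ of $\R$ which maps $\mu$ to $\semi_2$ and satisfies
\begin{equation}\label{eq:psi}
\psi(x)=x\ \text{ for }|x|\ge7,\qquad\psi'\ge e^{-O(k)},\qquad|\psi^{(j)}|\le e^{O(k)}\quad(1\le j\le20).
\end{equation}
To see this, let $F_\mu$ and $F_R$ be the distribution functions of $\mu$ and $\semi_R$, and put $\psi=F_2^{-1}\circ F_\mu$ on $[-R,R]$. Away from the endpoints, $F_\mu$, $1-F_\mu$ and $F_\mu'$ are all $\gtrsim a$, which gives the bounds. Near $-R$ the definition reads $F_2^{2/3}(\psi)=a^{2/3}F_R^{2/3}$, and $F_R^{2/3}$ extends analytically across $-R$ with a simple zero. So the bounds hold in a fixed neighborhood of $-R$, and likewise of $R$. On the remaining intervals we interpolate monotonically.

Let $W$ be an $m\times m$ GOE matrix, with density proportional to $\exp(-\frac m4\tr W^2)$. By eigenvalue rigidity \citep{EYY}, except with probability $O(m^{-\infty})$,
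\begin{equation}\label{eq:rigid}
\|q_{\mu_W}-q_{\semi_2}\|_\infty\le m^{-3/5}.
\end{equation}
Let $p_1,\dots,p_k$ be the polynomials of degree less than $k$ with $\int ix^{i-1}p_j\,d\mu=1_{i=j}$ for $1\le i\le k$. Their coefficients are at most $e^{O(k)}$. Fix a smooth cutoff $\chi$ which equals one on $[-5,5]$ and vanishes outside $[-6,6]$. For $u$ uniform on $[-m^{-1/4},m^{-1/4}]^k$ and independent of $W$, define
\[
\Theta_u(x)=x+\chi(x)\sum_{j=1}^ku_jp_j(x),\qquad S_\mu:=(\Theta_u\circ\psi^{-1})(W).
\]
The law of $S=S_\mu$ is invariant under orthogonal conjugation. On the event \eqref{eq:rigid},
\begin{equation}\label{eq:quant}
\|q_{\mu_S}-q_\mu\|_\infty\le m^{-1/5},\qquad\|S\|_{S_\infty}\le5 .
\end{equation}
The vector $u$ will allow us to match the empirical moments exactly. We also need the following special case of the expansion of orthogonal matrix integrals.

\begin{theorem}[\citealp{FG}, Theorem 2.3 and Section 6]\label{thm:FG}
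There is an absolute constant $a_0>0$ such that the Haar integral $\mathcal H(A,B)=\int_{O(m)}e^{a_0m\tr(OAO^TB)}dO$ satisfies
\[
|\log\mathcal H(A,B)-\log\mathcal H(A',B)|=O\Big(m\sup_{j\ge1}|\tr A^j-\tr A'^j|+\frac1m\Big),
\]
uniformly over symmetric $m\times m$ matrices $A,A',B$ of spectral norm at most one.
\end{theorem}

In the original, $\log\mathcal H=\sum_{l=0}^2m^{2-l}F_l(\mu_A,\mu_B)+O(1/m)$, where the $F_l$ have bounded derivatives with respect to a norm dominated by $\sup_j|\int x^jd\mu|$. The statement above follows by the mean value theorem.

\begin{lemma}\label{lem:gauss}
There is an absolute constant $t_0\in(0,1)$ such that, for an independent GOE matrix $W'$ and uniformly over matched pairs,
\[
\tv(t_0S_{\mu_+}+W',\ t_0S_{\mu_-}+W')\to0 .
\]
\end{lemma}

\begin{proof}
Let $\bar\Phi\in\R^k$ be the common moment vector of $\mu_\pm$. For either measure, fix $W$ satisfying \eqref{eq:rigid} and put $\Phi(u)=(m^{-1}\tr S_\mu^i)_{i\le k}$. The quantiles of $\psi^{-1}(W)$ are within $m^{-1/2}$ of those of $\mu$. By the choice of the $p_j$,
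\[
|\Phi(0)-\bar\Phi|\le e^{O(k)}m^{-1/2},\qquad|D\Phi(u)-\Id|\le e^{O(k)}m^{-1/4}.
\]
Hence $\Phi$ is injective on the cube, its Jacobian is $1+o(1)$, and its image lies in the cube with center $\bar\Phi$ and half-side $m^{-1/4}+e^{O(k)}m^{-1/2}$. The volumes of the two cubes have ratio $1+o(1)$. So under both measures the law of $\Phi(u)$ is within $o(1)$, in total variation, of the uniform law on the latter cube. We can therefore couple the two spectra so that, with probability $1-o(1)$, they lie in $[-5,5]$ and have the same first $k$ power sums.

Condition on two such spectra. Given the spectrum of $S$, the density of $t_0S+W'$ with respect to the law of $W'$ is
\[
x\mapsto\exp\big(-\tfrac m4t_0^2\tr S^2\big)\,\mathcal H\big(\tfrac{3t_0}{2a_0}S,\ \tfrac13x\big).
\]
Choose $t_0\le1/10$ with $15t_0/(2a_0)\le e^{-3/\varepsilon}$. In Theorem \ref{thm:FG} the traces then agree for $j\le k$, and differ by at most $2mM^{-3}$ for $j>k$. Thus the ratio of the two densities is $1+O(1/m)$ on $\{\|x\|_{S_\infty}\le3\}$. This set has probability $1-o(1)$ under both laws.
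\end{proof}

The last lemma supplies the Gaussian noise which Proposition \ref{prop:singular} requires. Its final step is a variant of the reverse heat flow of \citet{EPRSY}. We denote the matrix units by $e_{ij}$.

\begin{lemma}\label{lem:local}
For every $H\ge1$ there is $\tau\in(0,1)$ with the following property. Let $\mu$ be admissible with density at most $H$, and let $\Gamma$ be a set of at most $e^k$ unordered pairs $\{i,j\}$, $i\ne j$. Then the law of $\sqrt m\,S_\mu$ is within $O(m^{-3})$, in total variation, of the law of
\[
S'+\tau\sum_{\{i,j\}\in\Gamma}\gamma_{ij}(e_{ij}+e_{ji})
\]
for some random symmetric matrix $S'$ and standard Gaussian variables $\gamma_{ij}$, all independent.
\end{lemma}

\begin{proof}
The assertion is preserved under mixtures, so we fix $u$. We replace $\psi$ by $\psi\circ\Theta_u^{-1}$ and $\mu$ by its image under $\Theta_u$. Then \eqref{eq:psi} still holds, $\mu$ has density at most $2H$, and $S=\psi^{-1}(W)$.

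\emph{Derivatives of the density.} Write $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$ and $\psi[x,x]=\psi'(x)$. The map $S\mapsto\psi(S)$ has Jacobian $\prod_{i\le j}\psi[\xi_i,\xi_j]$. So the density $p$ of $S$ satisfies
\begin{equation}\label{eq:density}
\log p=\text{const}-\frac m4\sum_i\psi(\xi_i)^2+\frac12\sum_{i,j}\log\psi[\xi_i,\xi_j]+\frac12\sum_i\log\psi'(\xi_i).
\end{equation}
The functions $\psi(x)^2-x^2$ and $\log\psi'(x)$ have compact support. The function $\log\psi[x,y]$ vanishes if $|x|,|y|\ge7$, and it decays like $1/|x-y|$, together with its derivatives, in the remaining strips. All three therefore have Sobolev $H^{15}$ norm at most $e^{O(k)}$. By Fourier inversion,
\[
f(S):=\log p(S)+\frac m4\tr S^2=\text{const}+\int\tr e^{iaS}\,\tr e^{ia'S}\,\varkappa(da,da'),
\]
where the complex measure $\varkappa$ satisfies $\int(1+|a|+|a'|)^{12}d|\varkappa|\le e^{O(k)}$. The single sums correspond to $a'=0$.

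By Duhamel's formula, the derivative of $\tr e^{iaS}$ in symmetric directions $B_1,\dots,B_l$ is bounded by $|a|^l\|B_1\|_{S_1}\prod_{j\ge2}\|B_j\|_{S_\infty}$. For a pair $e=\{i,j\}$ put $y_e=\sqrt mS_{ij}$. The derivative $\partial_e$ in this coordinate has direction $(e_{ij}+e_{ji})/\sqrt m$. Hence
\begin{equation}\label{eq:deriv}
|\partial_{e_1}\cdots\partial_{e_l}f|\le e^{O(k)}m^{1-l/2}\qquad(1\le l\le10).
\end{equation}
For $l=1,2$ the right-hand side also bounds the Lipschitz constant of this derivative in the $S_2$ norm; here we use $\|B\|_{S_1}\le\sqrt m\|B\|_{S_2}$.

The map $W\mapsto S$ is $e^{O(k)}$-Lipschitz in $S_2$. Invariance under signed permutations shows that $y_e$, $\partial_e\log p$ and, for $e\ne e'$, $\partial_e\partial_{e'}\log p$ are centered. It also shows that
\[
h:=-\E\,\partial_e^2\log p=\E(\partial_e\log p)^2
\]
does not depend on $e$. By Gaussian concentration, except with probability $O(m^{-\infty})$, all $e,e'\in\Gamma$ satisfy
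\begin{equation}\label{eq:good}
|y_e|+|\partial_e\log p|<e^{O(k)},\qquad|\partial_e\partial_{e'}\log p+h1_{e=e'}|<e^{O(k)}m^{-1/2}.
\end{equation}

\emph{The size of $h$.} Since $\E y_e^2=O(1)$ and $\E y_e\partial_e\log p=-1$, we have $h\gtrsim1$. By \eqref{eq:density}, the gradient of $\log p$ is a symmetric matrix with eigenvalues $m\,g_S(\xi_i)$, where
\[
g_S(x)=-\tfrac12\psi(x)\psi'(x)+\int\Big(\frac{\psi'(x)}{\psi(x)-\psi(y)}-\frac1{x-y}\Big)\mu_S(dy)+\frac{\psi''(x)}{2m\psi'(x)} .
\]
Averaging over all pairs $e$ gives $h\le8\,\E\int g_S^2\,d\mu_S$. By \eqref{eq:psi} and \eqref{eq:rigid}, we may replace $\mu_S$ by $\mu$ in both places and omit the last term of $g_S$, with an error $o(1)$. The exceptional event is negligible because $|g_S(x)|\le|x|+e^{O(k)}$.

Now $\psi$ maps $\mu$ to $\semi_2$, and $\mathrm{p.v.}\int(v-w)^{-1}\semi_2(dw)=v/2$ for $|v|<2$. So on the support of $\mu$ the terms containing $\psi$ cancel. The $L^2$ bound for the Hilbert transform yields
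\[
h\le8\int\Big(\mathrm{p.v.}\!\int\frac{\mu(dy)}{x-y}\Big)^2\mu(dx)+o(1)\le8\pi^2(2H)^2+o(1).
\]
We can thus fix $\tau\in(0,1)$, depending only on $H$, with $\tau^2\le1/(2h)$.

\emph{Deconvolution.} Condition on the entries of $S$ outside $\Gamma$. Outside an event of probability $O(m^{-\infty})$, the conditional probability of \eqref{eq:good} is at least $1-m^{-4}$. Let $\bar p$ be the conditional density of $y=(y_e)_{e\in\Gamma}$. Let $y^0$ be the first point, in a fixed enumeration of the rational points, at which \eqref{eq:good} holds. We move the origin to $y^0+h^{-1}\nabla\log\bar p(y^0)$. Let $\mathcal B$ be a centered cube of half-side $e^{c_2k}$, with $c_2\ge1$ absolute, which contains all points satisfying \eqref{eq:good}.

Call a polynomial \emph{small} if its degree is $O(1)$ and the absolute values of its coefficients sum to at most $e^{O(k)}m^{-1/2}$. Taylor's formula of order nine at $y^0$, together with \eqref{eq:deriv} and \eqref{eq:good}, gives
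\[
\log\bar p(y)=\text{const}-\tfrac h2|y|^2+Q_0(y)+O\big(e^{O(k)}m^{-4}\big)\qquad\text{on }\mathcal B,
\]
with $Q_0$ small. Let $\varphi_v$ be the density of $N(0,v\,\Id)$. Expanding $e^{Q_0}$ to order seven, we find a small $Q_1$ and a constant $c$ such that
\[
\bar p=c\,(1+Q_1)\varphi_{1/h}\cdot(1+O(m^{-3}))\qquad\text{on }\mathcal B .
\]
Both $\bar p$ and $|1+Q_1|\varphi_{1/h}$ have mass at most $m^{-4}$ outside $\mathcal B$. Hence $c=1+o(1)$ and $\|\bar p-c(1+Q_1)\varphi_{1/h}\|_{L^1}=O(m^{-3})$. Expansion in Hermite polynomials gives small $Q_2,Q_3$ with
\[
(1+Q_1)\varphi_{1/h}=(1+Q_2(\partial))\varphi_{1/h}=\varphi_{\tau^2}*\big((1+Q_3)\varphi_{1/h-\tau^2}\big).
\]
The last factor is positive on $\mathcal B$ and has $L^1$ norm $O(m^{-\infty})$ outside $\mathcal B$. Restricting it to $\mathcal B$ and normalizing, we obtain a probability density $p'$ with $\|\bar p-\varphi_{\tau^2}*p'\|_{L^1}=O(m^{-3})$. We let $S'$ agree with $\sqrt mS$ outside $\Gamma$ and have conditional density $p'$ on $\Gamma$.
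\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Let $\mu_\pm$ be a matched pair, to be specified below, and let $S=S_{\mu_\theta}$. In case (ii) we require the densities to be bounded by an absolute constant $H$, large enough for Lemma \ref{lem:pairs}(i), and for Lemma \ref{lem:pairs}(ii) when $\sqrt\alpha\le\rho(\alpha)$. We first construct a random matrix $C$, supported in the upper left $\lfloor M/2\rfloor\times\lfloor M/2\rfloor$ corner, such that $J(C+E)\to0$ and, with probability $1-o(1)$,
\begin{equation}\label{eq:sv}
\lambda_i(C)=\frac L2+z\sqrt m\,\xi_i(S)+O(\Delta),\qquad1\le i\le m .
\end{equation}
Here $m\sim M$, and $z>0$ depends only on $\nu$. In case (i) we will have $\Delta=0$, and in case (ii) $\Delta=M/L+\sqrt{\log M}$. All estimates are uniform in the pair and in $L\ge K\sqrt M/2$.

In both cases we take $z=t_0s/2$, with $s$ from the respective comparison. Then
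\begin{equation}\label{eq:gauss}
J\big(z\sqrt m\,S+s'G\big)\to0\qquad\text{for }s'\ge s/\sqrt2 .
\end{equation}
Indeed, the antisymmetric part of this matrix is independent noise. The symmetric part is $\sqrt m(zS+s'W'/\sqrt2)$ with $\sqrt2z/s'\le t_0$, so Lemma \ref{lem:gauss} applies.

\emph{Case (i).} In the notation of Theorem \ref{thm:comp}, put
\[
C=P\Big(\frac L2\Id+z\sqrt m\,S\Big)P^T+K_1QGQ .
\]
Then $J(C+E)\to0$ by \eqref{eq:gauss} and \eqref{eq:JTV}. For large $K$, with probability $1-o(1)$, the eigenvalues of the matrix in parentheses exceed $L/4$ and the second block has norm less than $L/4$. This gives \eqref{eq:sv}.

\emph{Case (ii).} Take $\tau$ from Lemma \ref{lem:local} and apply Proposition \ref{prop:singular} with $\kappa=t_0\tau/2$, so that $z\tau=\kappa s$. Let $d=\lfloor e^k\rfloor$ and $m=d\lfloor M/(2bd)\rfloor$. Let $P:\R^m\to\R^{bm}$ be block diagonal with $m/d$ blocks $P_0$. Let $\Xi$ have independent standard Gaussian entries on and above the diagonal, and $\Xi_{ji}=-\Xi_{ij}$ for $i<j$. Put
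\[
Y=\frac L2\Id+z\sqrt m\,S+z\tau\,\Xi,\qquad C=PY+K_1(\Id-PP^T)G,
\]
and extend the $bm\times m$ matrix $C$ by zeros. With probability $1-o(1)$, in spectral norm,
\[
C^TC=Y^TY+K_1^2G^T(\Id-PP^T)G=\Big(\frac L2\Id+z\sqrt m\,S\Big)^2+O\big(M+L\sqrt{\log M}\big),
\]
because $\Xi+\Xi^T$ is diagonal. Weyl's inequality gives \eqref{eq:sv}.

Divide every column of $Y$ into groups of $d$ consecutive entries. Apart from pure noise, $C+E$ consists of one vector
\begin{equation}\label{eq:group}
P_0Y_\Gamma+K_1(\Id-P_0P_0^T)G+E
\end{equation}
for each group $\Gamma$, with independent noise in different groups.

Fix a group $\Gamma$ in column $j$, and apply Lemma \ref{lem:local}, for each value of $\theta$, to its off-diagonal positions. The variables $\gamma_{ij}+\Xi_{ij}$ and $\gamma_{ij}-\Xi_{ij}$, which appear at $(i,j)$ and $(j,i)$, are independent with variance two. A diagonal position contains $\Xi_{jj}$. So the law of $(\theta,Y)$ is within $O(m^{-3})$ of that of $(\theta,Y'+\kappa sG'_\Gamma)$, where $G'_\Gamma$ is supported on $\Gamma$ and independent of $(\theta,Y')$.

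We apply Proposition \ref{prop:singular} with $V=Y'_\Gamma$, and with $Z$ the observations belonging to all other groups. It allows us to replace \eqref{eq:group} by $Y'_\Gamma+sG'$. Returning from $Y'$ to $Y$, this becomes $Y_\Gamma+s'G$ with $s'=s\sqrt{1-\kappa^2}\ge s/\sqrt2$. Altogether the replacement decreases $J$ by at most $O(m^{-3})$. The argument remains valid if some of the other groups have been replaced already. As there are at most $m^2$ groups,
\[
J(C+E)\le J(Y+s'G)+O(1/m)\le J(z\sqrt m\,S+s'G)+O(1/m)\to0 .
\]

\emph{Conclusion.} For large $K$ we have $\|C\|_{S_\infty}\le L$ with probability $1-o(1)$. By \eqref{eq:JTV}, every test for $\theta$ errs with probability at least $\frac12-o(1)$. Suppose that, with probability $1-o(1)$, the quantity to be estimated lies within $\eta/4$ of a deterministic point $t_\theta$, where $t_+$ and $t_-$ have distance at least $\eta$. Using an estimator to select the nearer of the two points, we see that its maximal risk is $\gtrsim\eta$.

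For \eqref{eq:main1} we take the pair of Lemma \ref{lem:pairs}(i). By \eqref{eq:quant} and \eqref{eq:sv}, the function $t\mapsto\lambda_{\lceil mt\rceil}(C)$ is within $O(m^{3/10}+\Delta)$ of $L/2+z\sqrt m\,q_\theta$. The two latter functions have distance $\gtrsim\sqrt M/\log M$ in $L^1(0,1)$. For large $K$ and $M$ the error is less than a quarter of this distance. Since $m\sim M$, this proves \eqref{eq:main1}.

For \eqref{eq:main2} let first $\alpha:=r/m\le\alpha_0$. We take the pair of Lemma \ref{lem:pairs}(ii) with $\vartheta=z\sqrt m/L$, and note that $\rho(\alpha)\sim\rho_r$. In case (ii) we have $\sqrt\alpha\lesssim1/\log M$ and $\rho(\alpha)\gtrsim\log\log M/\log M$, so the densities are at most $H$ for large $M$. By \eqref{eq:quant} and \eqref{eq:sv},
\[
\|\pi_rC\|_{S_2}^2=\frac{rL^2}4+zLm^{3/2}\int_0^\alpha\omega(q_\theta)+O\big(rL(m^{3/10}+\Delta)\big).
\]
The main terms for $\theta=\pm1$ differ by $\gtrsim rL\sqrt M\rho_r$. Since $\Delta\le\sqrt M\rho_r/K+\sqrt{\log M}$, the error is again small enough.

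It remains to treat $\alpha_0m<r\le M/2$, which occurs only in case (i). We use the prior for $r_0=\lfloor\alpha_0m\rfloor$ and place $r-r_0$ diagonal entries $L$ in the unused lower right corner. The separation is unchanged, and $r_0\rho_{r_0}\sim r\rho_r$. \qed

\section{Proof of Theorem \ref{thm:upper}}

We divide $X$, $C$ and $L$ by $\sigma\sqrt M$. The noise entries then have variance $1/M$, and $L\lesssim M^{1/10}$. For a complex matrix $B$ put
\[
\mathsf H(B)=\begin{pmatrix}0&B\\B^T&0\end{pmatrix},\qquad F_t(B)=\tfrac12\tr e^{it\mathsf H(B)},\qquad\tilde F_t(B)=\E F_t\big(B+iG/\sqrt M\big).
\]
Then $F_t(C)=\sum_i\cos(t\lambda_i)$. For Gaussian noise, the mean value property of the entire function $F_t$ gives $\E\tilde F_t(X)=F_t(C)$.

Let $0\le t\le T:=\frac1{100}\log M$. For real $B,B'$ we have $\|e^{it\mathsf H(B+iB')}\|_{S_\infty}\le e^{t\|B'\|_{S_\infty}}$, and $\E\exp(t\|G\|_{S_\infty}/\sqrt M)\lesssim e^{2t}$. By Duhamel's formula, the first three derivatives of $\tilde F_t$ in any single entry are $O(e^{3t})$, uniformly over real $B$. Replacing the $M^2$ noise entries by Gaussian ones, one at a time, bounds the bias by $O(\sqrt Me^{3t})$. The Efron--Stein inequality bounds the variance by $O(Me^{6t})$. Thus
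\[
\E\int_0^T|\tilde F_t(X)-F_t(C)|\,dt\lesssim M^{0.53}.
\]
Let $\hat\lambda$ be a measurable minimizer of $\int_0^T|\tilde F_t(X)-\sum_i\cos(t\hat\lambda_i)|\,dt$ over the nonincreasing vectors in $[0,L]^M$. Since $\lambda$ is one of the competitors,
\[
\mathcal E:=2L^2\int_0^T\Big|\sum_i\big(\cos(t\hat\lambda_i)-\cos(t\lambda_i)\big)\Big|dt\qquad\text{satisfies}\qquad\E\mathcal E\lesssim M^{3/4}.
\]

For an integer $l\ge2$ let $\mathsf K_l$ be the probability density proportional to $(\sin(Ty/2l)/y)^{2l}$. Its Fourier transform is supported in $[-T,T]$. With $s_l=2el/T$, the bounds $|\sin x/x|\le1/|x|$ and $\int(\sin x/x)^{2l}dx\gtrsim l^{-1/2}$ give
\begin{equation}\label{eq:tail}
\int_{|y|>s_l}|y|\,\mathsf K_l(y)\,dy\lesssim s_le^{-l}.
\end{equation}
Let $g$ be $1$-Lipschitz on $[0,L]$ with $g(0)=0$. We continue it linearly to the value zero at $2L$, by zero beyond, and evenly to $\R$. Then $\|g\|_{L^1}\le4L^2$, and Fourier inversion gives
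\begin{equation}\label{eq:test}
\Big|\sum_i\big((\mathsf K_l*g)(\hat\lambda_i)-(\mathsf K_l*g)(\lambda_i)\big)\Big|\le\mathcal E .
\end{equation}
Since $|\mathsf K_2*g-g|\lesssim1/T$, Kantorovich duality yields $\sum_i|\hat\lambda_i-\lambda_i|\lesssim M/T+\mathcal E$. This is the first assertion.

Next fix $j\le M$ and take $l=\lceil\log(M/j)\rceil+2$, $s=s_l\lesssim\rho_j$ and $g(x)=(x-\lambda_j-s)_+$. By \eqref{eq:tail}, on $[0,L]$,
\[
(x-\lambda_j-2s)_+-O(sj/M)\le(\mathsf K_l*g)(x)\le(x-\lambda_j)_++O(sj/M).
\]
Together with \eqref{eq:test} this gives
\[
\sum_{i\le j}\hat\lambda_i\le j(\lambda_j+2s)+\sum_{i=1}^M(\hat\lambda_i-\lambda_j-2s)_+\le\sum_{i\le j}\lambda_i+O(j\rho_j)+\mathcal E .
\]
The same holds with $\lambda$ and $\hat\lambda$ interchanged. The sequence $j\rho_j$ is increasing and $\hat\lambda_i+\lambda_i$ is nonincreasing, so summation by parts gives
\[
\Big|\sum_{i\le r}(\hat\lambda_i^2-\lambda_i^2)\Big|\le2L\max_{j\le r}\Big|\sum_{i\le j}(\hat\lambda_i-\lambda_i)\Big|\lesssim L(r\rho_r+\mathcal E).
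\]
This proves the second assertion for $r\ge M^{4/5}$.

For smaller $r$ we have $\rho_r\ge1/5$, and $T_r$ suffices. In the original units, Weyl's inequality gives, for every $r$,
\begin{equation}\label{eq:plugin}
\E\big|T_r-\|\pi_rC\|_{S_2}^2\big|\le r\,\E\big(2L\|E\|_{S_\infty}+\|E\|_{S_\infty}^2+\sigma^2M\big)\lesssim rL\sqrt M .
\end{equation}
Here we used the bound $\E\|E\|_{S_\infty}^2\lesssim M$ of \citet{Latala}, in the form given in \citet[Theorem 4]{Jurczak}. \qed

\section{Application: When is the empirical projection optimal?}

We return to the question which motivated \citet{Rohde} and \citet{Jurczak}, whether $T_r$ is a good estimator of $\|\pi_rC\|_{S_2}^2$. In the minimax sense the answer is the same for all nondegenerate laws covered by Theorem 1.

\begin{corollary}
Let $\nu$ be centered with positive variance and finite fourth moment, and let $c\in(0,1)$. There is $K'=K'(\nu,c)$ such that for large $M$, $K'\sqrt M\le L\le M^{3/5}$ and $r\le M/2$,
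\[
\sup_{\|C\|_{S_\infty}\le L}\E\big|T_r-\|\pi_rC\|_{S_2}^2\big|\sim rL\sqrt M .
\]
If $r\le M^{1-c}$, this is within a factor depending only on $\nu$ and $c$ of the minimax risk $\mathcal R_r(M,L)$. If $r=M^{1-o(1)}$, its ratio to the minimax risk tends to infinity.
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:plugin}. For $C=L\,\Id$ we have $X^TX\ge L^2\Id+L(E+E^T)$, and hence
\[
T_r-\|\pi_rC\|_{S_2}^2\ge L\sum_{i\le r}\xi_i(E+E^T)-\sigma^2rM .
\]
The average of the $r$ largest eigenvalues is at least that of the $\lfloor M/2\rfloor$ largest. By Wigner's theorem the latter is $\gtrsim\sqrt M$ with probability $1-o(1)$. This gives the lower bound for large $K'$. If $r\le M^{1-c}$, then $\rho_r\ge c$, and Theorem \ref{thm:lower}(ii) applies once $K'\ge K/c$. If $r=M^{1-o(1)}$, then $\rho_r\to0$, and the last claim follows from Theorem \ref{thm:upper}.
\end{proof}

\end{document}
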